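# Exponential Lower Bounds for Generating Vertices and Transversals by Adding Constraints in Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double description method generates the vertices of a polytope by adding its inequalities one at a time. Berge multiplication generates the minimal transversals of a hypergraph in the same way. Both methods are very sensitive to the order of the input, and the known lower bounds that hold for every order are only quasi-polynomial. We prove exponential ones. We construct $d$-dimensional polytopes with $O(d^2)$ facets and $O(d)$ vertices for which every order of the facet inequalities produces an intermediate polytope with $2^{\Omega(d)}$ vertices, even if inequalities may also be deleted. We also construct hypergraphs with $n$ vertices, $n/6$ hyperedges and at most $n^3$ minimal transversals for which every order and every bracketing of the multiplication produces an intermediate family of size $2^{\Omega(\sqrt n)}$. Both exponents are optimal up to logarithmic factors. The bounds are unconditional, but they concern these methods and not arbitrary algorithms.

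## 1. Introduction

### 1.1. Vertex enumeration

Given a polyhedron $P=\{x\in\mathbb R^d: Ax\le b\}$, the *vertex enumeration problem* asks for the list of its vertices. The list can be exponentially long, so running time is measured against the combined size $N$ of the input and the output. For unbounded polyhedra the problem is NP-hard [12]. For polytopes, NP-hardness is open.

Boros, Elbassioni, Gurvich and Makino [3] treat vertex enumeration as a monotone generation problem. They ask how far the general techniques for such problems can be carried, and they examine four of them. We take up this question for a fifth technique, which vertex enumeration and transversal generation have in common.

For a subsystem $S$ of the inequalities, let $P_S$ be the polyhedron that it defines. The *double description method* [8, 17] maintains the vertices and extreme directions of $P_S$ while $S$ grows by one inequality at a time. Each update takes time polynomial in the sizes of the input and of the current list. The method is therefore efficient exactly when the lists stay short. Under polarity, it becomes the incremental construction of a convex hull.

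Particular orders can make the lists exponentially long, and Avis, Bremner and Seidel [1] showed that the usual ordering heuristics are not polynomial. Bremner [5] proved that no order is polynomial in general. His blow-up has an exponent of about $\sqrt d$. However, his polytopes, which are built from sums and products, already have size $2^{\Omega(\sqrt d)}$, so the bound is quasi-polynomial in $N$. This leaves open whether a well-chosen order always gives a quasi-polynomial algorithm.

### 1.2. Hypergraph transversals

A *transversal* of a hypergraph $\mathcal H\subseteq 2^V$ is a subset of $V$ that meets every hyperedge. We write $\mathcal H^d$ for the family of minimal transversals. The hypergraph is *Sperner* if no hyperedge contains another. Lovász [15] drew attention to the analogy between generating $\mathcal H^d$ and vertex enumeration.

Fredman and Khachiyan [7] generate $\mathcal H^d$ in quasi-polynomial time. Under the Exponential Time Hypothesis, polynomial time is impossible [13]. Unconditional superpolynomial lower bounds for particular algorithms appear in [6, 11].

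The counterpart of the double description method is *Berge multiplication* [2]. It uses the fact that $(\mathcal H_1\cup\mathcal H_2)^d$ consists of the minimal sets of the form $T_1\cup T_2$ with $T_i\in\mathcal H_i^d$. Takata [18] proved a lower bound of $N^{\Omega(\log\log N)}$ for every order of the hyperedges; see also [9]. On the positive side, Boros, Elbassioni and Makino [4] showed that every hypergraph on $n$ vertices has an order for which the method takes time $N^{O(\sqrt n\log n)}$. Here, too, a quasi-polynomial order has not been excluded.

### 1.3. Results

We exclude such orders for both problems. To our knowledge, these are the first exponential lower bounds that hold for every order.

**Theorem 1.1.** *There is a constant $c>0$ such that, for infinitely many $d$, there is a rational $d$-dimensional polytope $P$ with the following properties.*

1. *$P$ is defined by $O(d^2)$ irredundant inequalities of polynomial bit size, and it has $O(d)$ vertices.*
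2. *Let $S_0,\dots,S_T$ be subsystems of these inequalities. Suppose that $S_0$ contains at most half of them, consecutive subsystems differ in one inequality, and $S_T$ defines $P$. Then some $P_{S_i}$ is a polytope with at least $2^{cd}$ vertices.*

The sequence may be chosen with full knowledge of the output, and it may delete and reinsert inequalities. A system of $O(d^2)$ inequalities in dimension $d$ has at most $2^{O(d\log d)}$ vertices. So the exponent is optimal up to a factor $\log d$.

**Theorem 1.2.** *There is a constant $c>0$ such that, for infinitely many $n$, there is a Sperner hypergraph $\mathcal H$ on $n$ vertices with the following properties.*

1. *$|\mathcal H|=n/6$ and $|\mathcal H^d|\le n^3$.*
2. *Every $\mathcal H'\subseteq\mathcal H$ with $\frac13|\mathcal H|\le|\mathcal H'|\le\frac23|\mathcal H|$ has at least $2^{c\sqrt n}$ minimal transversals.*

*Consequently, multiplying out the hyperedges in any order and with any bracketing produces an intermediate family of size at least $2^{c\sqrt n}$.*

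This shows that the exponent $\sqrt n$ in [4] is optimal up to logarithmic factors.

Theorem 1.1 is proved in Section 2, which also derives consequences for convex hulls and Fourier–Motzkin elimination. Theorem 1.2 is proved in Section 3.

### 1.4. Expanders

Both constructions place a small gadget on each edge of an expander. A gadget is harmless when it is complete, but it offers a choice when it is partly processed. Expansion forces many gadgets to be partly processed at once, and their choices multiply.

**Fact 1.** *For infinitely many $M$, there is a simple $6$-regular graph $G=(U,E)$ with $|U|=M$ such that at least $|Z|/2$ edges leave each set $Z\subseteq U$ with $|Z|\le M/2$.*

One can take the $6$-regular Ramanujan graphs of [16]. Their second eigenvalue is at most $2\sqrt5$, so their edge expansion is at least $(6-2\sqrt5)/2>1/2$; see [10].

Throughout, we fix such a graph with $M\ge15$ and call the elements of $U$ *nodes*. Note that $|E|=3M$.

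Two edges *conflict* if they share a node or are joined by a third edge. Each edge conflicts with at most $60$ others. A set of pairwise non-conflicting edges is an *induced matching*.

## 2. Adding inequalities

### 2.1. The polytope

For each edge $e=uv$, introduce three new elements $e_1,e_2,e_3$, and call
$$W_e=\{u,v,e_1,e_2,e_3\}$$
the *block* of $e$. Let $W$ be the union of the blocks, so that $|W|=10M$. Let $L\subseteq\mathbb R^W$ be the solution space of the equations
$$3(f_u+f_v)=2(f_{e_1}+f_{e_2}+f_{e_3}),\qquad e=uv\in E. \tag{2.1}$$
It has dimension $7M$ and contains the all-ones vector $\mathbf 1$. The coefficients are chosen so that, on a single block, the only $0/1$-solutions are the two constant ones. Put
$$\Gamma=\{f\in L: f\ge0\},\qquad L_0=\Big\{f\in L:\sum_{a\in W}f_a=0\Big\}.$$

For $S\subseteq W\times W$, define
$$P_S=\{(f,g)\in L_0\times L_0:\ f_a+g_b\ge-1\ \text{ for all }(a,b)\in S\}. \tag{2.2}$$
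Our polytope is $P=P_{W\times W}$. We identify $L_0\times L_0$ with $\mathbb R^d$, where $d=14M-2$, by means of a rational basis of polynomial bit size. Then $P$ is given by $100M^2$ inequalities, and the origin lies in its interior.

We begin with two properties of $\Gamma$.

**Lemma 2.1.** *The cone $\Gamma$ is generated by $3^6M$ vectors.*

*Proof.* Choose a node $u$. For each of the six edges $e$ at $u$, choose one of $e_1,e_2,e_3$. Let $\gamma$ equal $2$ at $u$, $3$ at the six chosen elements, and $0$ elsewhere. Then $\gamma\in\Gamma$, and there are $3^6M$ such vectors.

Let $f\in\Gamma$ be nonzero. By (2.1), $f$ is positive at some node $u$. It is then positive at one of $e_1,e_2,e_3$ for every edge $e$ at $u$. So the support of $f$ contains the support of some $\gamma$. Subtracting the largest multiple of $\gamma$ that keeps $f$ non-negative makes the support smaller. The claim follows by induction. ∎

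Call a set $Z\subseteq W$ *closed* if every block either lies in $Z$ or meets $Z$ in at most one element. Singletons are closed. The union of the blocks of an induced matching is also closed.

**Lemma 2.2.** *Let $Z$ be closed.*

1. *There is a vector $z^Z\in\Gamma$ whose set of zero coordinates is exactly $Z$.*
2. *Every vector in $\mathbb R^Z$ that satisfies (2.1) on the blocks inside $Z$ extends to a vector in $L$.*

*Proof.* If $W_e\not\subseteq Z$, then at least one endpoint of $e$ and at least two of $e_1,e_2,e_3$ lie outside $Z$.

For (1), assign $0$ to the elements of $Z$ and $1$ to the nodes outside $Z$. In each block not inside $Z$, the left side of (2.1) is now positive. Satisfy the equation by giving equal values to those $e_i$ that lie outside $Z$.

For (2), assign $0$ to the nodes outside $Z$. In each block not inside $Z$, satisfy (2.1) by choosing the values of those $e_i$ that lie outside $Z$. ∎

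### 2.2. Dense subsystems

We view $S\subseteq W\times W$ as a set of entries of a square array. Its *deficiency* $\delta(S)$ is the largest number of entries missing from any one row or column. We also use the cone
$$C_S=\{(f,g)\in L\times L:\ f_a+g_b\ge0\ \text{ for all }(a,b)\in S\}.$$
Every element of $L\times L$ has a unique expression
$$(f+t\mathbf 1,\ g)+s(\mathbf 1,-\mathbf 1),\qquad f,g\in L_0,\quad s,t\in\mathbb R. \tag{2.3}$$

**Lemma 2.3.** *Let $\delta(S)\le M$. Then $P_S$ is a polytope. The cone $C_S$ is generated by $\pm(\mathbf 1,-\mathbf 1)$ and the vectors $(f+\mathbf 1,g)$, where $(f,g)$ runs over the vertices of $P_S$.*

*Proof.* Regard $S$ as a bipartite graph with $10M$ vertices on each side. Its minimum degree is at least $9M$, so it is connected. After the endpoints of any edge are removed, every vertex is still adjacent to at least half of the opposite side. By Hall's theorem, every edge of $S$ therefore lies in a perfect matching.

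The vector (2.3) belongs to $C_S$ if and only if
$$f_a+g_b+t\ge0\qquad\text{for all }(a,b)\in S.$$
Summing over a perfect matching gives $t\ge0$. If $t=0$, the same sums show that all these inequalities are tight. By connectivity, $f$ and $g$ are then constant, and hence zero.

Thus $P_S$ has no nonzero recession direction. For $t>0$, the inequalities say that $(f,g)/t\in P_S$. Both claims follow. ∎

**Proposition 2.4.** *The polytope $P$ has at most $1458M$ vertices, and none of its $100M^2$ inequalities is redundant.*

*Proof.* A pair $(f,g)\in L\times L$ lies in $C_{W\times W}$ if and only if $\min_a f_a+\min_b g_b\ge0$. Hence
$$C_{W\times W}=(\Gamma\times\Gamma)+\mathbb R(\mathbf 1,-\mathbf 1).$$
By Lemma 2.1, this cone is generated by $\pm(\mathbf 1,-\mathbf 1)$ and $2\cdot3^6M=1458M$ vectors of the forms $(\gamma,0)$ and $(0,\gamma)$. Each of these vectors has $t>0$ in (2.3), so it determines a point of $P$. The convex hull of these points is $P$.

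Now fix $(a,b)$. For small $\varepsilon>0$, the pair $(z^{\{a\}}-\varepsilon\mathbf 1,\ z^{\{b\}})$ violates the inequality of $C_{W\times W}$ indexed by $(a,b)$, and no other. Deleting this inequality therefore changes the cone. By Lemma 2.3, it also changes the polytope. ∎

### 2.3. Subsystems of deficiency $M$

The main step is the following statement, which does not refer to any order.

**Proposition 2.5.** *If $\delta(S)=M$, then $P_S$ has at least $2^{M/6405}$ vertices.*

Rows and columns play symmetric roles, so we may assume that some row $a$ misses exactly $M$ entries. Let
$$B=\{b\in W:(a,b)\in S\}.$$
Call a block *split* if it meets both $B$ and $W\setminus B$.

**Lemma 2.6.** *There are an element $a'\ne a$ and an induced matching $F\subseteq E$ such that:*

1. *$\{a,a'\}$ is closed;*
2. *for every $e\in F$, the block $W_e$ is split and $\{a'\}\times W_e\subseteq S$;*
3. *$|F|\ge M/6405$.*

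*Proof.* We first count the split blocks. Let $Z=W\setminus B$, so $|Z|=M$. Let $E_1$ be the set of edges whose blocks lie inside $Z$, and let $E_2$ be the set of edges whose blocks are split. These blocks cover $Z$, and each block has three elements that belong to no other block. Hence
$$M\le5(|E_1|+|E_2|),\qquad |E_1|\le M/3. \tag{2.4}$$

Let $U_1\subseteq Z$ be the set of endpoints of the edges in $E_1$. Then $|U_1|\ge|E_1|/3$. Every edge incident to $U_1$ belongs to $E_1\cup E_2$, and every edge leaving $U_1$ belongs to $E_2$.

If $|U_1|\le M/2$, then Fact 1 gives $|E_2|\ge|U_1|/2\ge|E_1|/6$. By (2.4), $|E_2|\ge M/35$. If $|U_1|>M/2$, then at least $3M/2$ edges are incident to $U_1$, and (2.4) gives $|E_2|\ge M$. So there are at least $M/35$ split blocks in either case.

Next we choose $a'$. Call a row *admissible* if its index shares no block with $a$. At most $25$ rows are not admissible, and every admissible row satisfies (1).

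Each column misses at most $M$ entries. For a fixed block, at most $5M$ rows therefore miss an entry in one of its five columns. Thus at least $5M-25\ge10M/3$ admissible rows contain all five entries. By averaging over the at most $10M$ admissible rows, one of them, say $a'$, does so for at least a third of the split blocks.

This gives at least $M/105$ edges that satisfy (2). Each conflicts with at most $60$ others. A greedy choice among them yields an induced matching of size at least $M/(105\cdot61)=M/6405$. ∎

*Proof of Proposition 2.5.* Take $a'$ and $F$ from Lemma 2.6, and put $W'=\bigcup_{e\in F}W_e$. This set is closed, and the blocks inside it are exactly the pairwise disjoint blocks of $F$.

Let $D$ be the cone of all $(\alpha,h)\in\mathbb R\times\mathbb R^{W'}$ such that $h$ satisfies (2.1) for every $e\in F$, and
$$h\ge0,\qquad h_b+\alpha\ge0\quad\text{for all }b\in B\cap W'.$$
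Since $B\cap W'\ne\emptyset$, the cone $D$ is pointed. Define a linear map on $L\times L$ by
$$\pi(f,g)=\big(f_a-f_{a'},\ (g_b+f_{a'})_{b\in W'}\big).$$

We claim that $\pi(C_S)=D$. The inequalities of $C_S$ in rows $a,a'$ and columns $W'$ are exactly those of $D$, so $\pi(C_S)\subseteq D$.

Conversely, let $(\alpha,h)\in D$. By Lemma 2.2(2), there are $f,g\in L$ with $f_a=\alpha$, $f_{a'}=0$ and $g|_{W'}=h$. For $\lambda>0$, consider
$$(f+\lambda z^{\{a,a'\}},\ g+\lambda z^{W'}).$$
Its image under $\pi$ is $(\alpha,h)$. It satisfies the inequalities of $C_S$ indexed by entries of $\{a,a'\}\times W'$. In every other inequality, $\lambda$ has a positive coefficient. So the pair lies in $C_S$ for large $\lambda$, and the claim follows.

The map $\pi$ sends $(\mathbf 1,-\mathbf 1)$ to zero. By Lemma 2.3, $D$ therefore has a generating set with one vector for each vertex of $P_S$. It remains to show that $D$ has at least $2^{|F|}$ extreme rays.

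Distinct vertices of the section $D\cap\{\alpha=-1\}$ span distinct extreme rays of $D$. This section is the Cartesian product, over $e\in F$, of the polyhedra
$$\Pi_e=\{h\in\mathbb R^{W_e}:\ h\text{ satisfies (2.1)},\ h\ge\chi\},$$
where $\chi$ is the characteristic vector of $B\cap W_e$.

Fix $e=uv\in F$. Suppose that $B$ contains $i$ of the nodes $u,v$ and $j$ of the elements $e_1,e_2,e_3$. In the variables $y=h-\chi$, the polyhedron $\Pi_e$ is given by
$$y\ge0,\qquad 3(y_u+y_v)-2(y_{e_1}+y_{e_2}+y_{e_3})=2j-3i.$$
The right side vanishes only for $(i,j)=(0,0)$ and $(i,j)=(2,3)$. Both are excluded because the block is split. If the right side is positive, $\Pi_e$ has two vertices, in which $y$ is supported on $u$ or on $v$. If it is negative, $\Pi_e$ has three vertices, in which $y$ is supported on one of $e_1,e_2,e_3$.

Hence the product has at least $2^{|F|}$ vertices. ∎

*Proof of Theorem 1.1.* Since $d=14M-2$, part (1) follows from Proposition 2.4.

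For part (2), the system $S_0$ misses at least half of the entries, so $\delta(S_0)\ge5M$. No inequality is redundant, so $S_T=W\times W$ and $\delta(S_T)=0$. Adding or deleting one inequality changes the deficiency by at most one. Hence $\delta(S_i)=M$ for some $i$, and Lemma 2.3 and Proposition 2.5 apply to $S_i$. ∎

### 2.4. Convex hulls and variable elimination

One might hope to avoid the blow-up by inserting vertices instead of inequalities. Part (2) below gives a single polytope on which both choices fail.

**Corollary 2.7.** *For the values of $d$ in Theorem 1.1, the following objects exist.*

1. *A $d$-polytope with $O(d^2)$ vertices and $O(d)$ facets such that, for every order of its vertices, the convex hull of some initial segment has $2^{\Omega(d)}$ facets.*
2. *A $(2d+1)$-polytope with $O(d^2)$ vertices and facets that has the property in (1) for every order of its vertices, and also the following property. For every order of its facet inequalities, some initial segment defines a polyhedron whose $V$-representations all have size $2^{\Omega(d)}$.*
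3. *A linear system with $O(d^2)$ variables and constraints, and a set of variables whose elimination leaves a cone with $O(d)$ facets, such that every elimination order passes through a cone with $2^{\Omega(d)}$ facets.*

*Proof.* (1) Take the polar $P^\circ$. Its vertices correspond to the inequalities of $P$. When $P_S$ is bounded, the convex hull of the vertices indexed by $S$ is $P_S^\circ$. The facets of $P_S^\circ$ correspond to the vertices of $P_S$, so Theorem 1.1 applies.

(2) Take the join of $P$ and $P^\circ$. The convex hull of any set of its vertices has, as a face, the convex hull of those that come from $P^\circ$. A face of a polytope has no more facets than the polytope itself. The first claim thus follows from (1).

The cone over the join is the product of the cones over $P$ and $P^\circ$. Consider an initial segment of its inequalities whose part $S$ coming from $P$ has deficiency $M$. The homogenization of the corresponding polyhedron projects onto the cone over $P_S$. It therefore needs at least as many generators as $P_S$ has vertices.

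(3) Let $\varphi_{ab}\in\mathbb R^{d+1}$ be the homogenized vertices of $P^\circ$. Eliminate the variables $\lambda_{ab}$ from
$$x=\sum_{a,b}\lambda_{ab}\varphi_{ab},\qquad\lambda\ge0.$$
The final result is the cone over $P^\circ$. After the variables indexed by $S$ have been eliminated, the remaining variables are non-negative and satisfy
$$x-\sum_{(a,b)\notin S}\lambda_{ab}\varphi_{ab}\in\operatorname{cone}\{\varphi_{ab}:(a,b)\in S\}.$$
This set is linearly isomorphic to the product of the cone on the right with an orthant. Now apply (1). ∎

By part (3), Fourier–Motzkin elimination can take exponential time on an instance with polynomial-size output. This holds even with the best elimination order and with all redundant inequalities removed after each step.

## 3. Adding hyperedges

### 3.1. A coloring of the edges

Given a coloring of $E$, say that a color *appears* at a node if some edge at that node has this color. Put $k=\lceil\sqrt M\rceil$. The next lemma is an edge version of harmonious coloring (cf. [14]), and it has a short greedy proof.

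**Lemma 3.1.** *The edges of $G$ can be colored with at most $164k$ colors so that:*

1. *every color class is an induced matching;*
2. *any two distinct colors appear together at no more than one node.*

*Proof.* Color the edges one by one. Maintain (1) and (2), and use each color at most $k$ times. When an edge $e=uv$ is to be colored, forbid the following colors.

- The colors of the edges that conflict with $e$. There are at most $60$.
- The colors already used $k$ times. There are at most $3M/k\le3k$.
- The colors that appear, at some node, together with a color now appearing at $u$ or $v$. At most $10$ colors appear at $u$ or $v$. Each appears at no more than $2k$ nodes, together with at most $5$ other colors at each. This forbids at most $100k$ colors.

Since $103k+60<164k$, some color $c$ is available. Giving it to $e$ preserves (1).

The new pairs of colors at a node have the form $\{c,c'\}$, where $c'$ appears at $u$ or $v$. By the third rule, no such pair has occurred before. The class of $c'$ is an induced matching, so $c'$ does not appear at both $u$ and $v$. Each new pair therefore occurs once, and (2) is preserved. ∎

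### 3.2. The hypergraph

Fix such a coloring and discard the unused colors. All degrees in $G$ are even, so we can orient $G$ with three arcs entering and three arcs leaving each node. In every cut, half of the edges then point in each direction.

For each arc $e$, introduce two vertices $x_e,y_e$, and give both the color of $e$. They form a set $V$ of size $n=6M$. For each node $u\in U$, let the hyperedge $H_u$ consist of:

- all vertices whose color does not appear at $u$;
- $x_e$ and $y_e$, for each arc $e$ leaving $u$;
- $x_e$, for each arc $e$ entering $u$.

Put $\mathcal H=\{H_u:u\in U\}$. For $S\subseteq U$, put $\mathcal H_S=\{H_u:u\in S\}$.

Let $V_c$ be the set of vertices of color $c$. The arcs of color $c$ form a matching, so
$$H_u\cap V_c=\begin{cases}
\{x_e,y_e\}&\text{if an arc $e$ of color $c$ leaves }u,\\
\{x_e\}&\text{if an arc $e$ of color $c$ enters }u,\\
V_c&\text{if $c$ does not appear at }u.
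\end{cases}\tag{3.1}$$

**Proposition 3.2.** *The hypergraph $\mathcal H$ is Sperner, $|\mathcal H|=M$, and $|\mathcal H^d|\le n^3$.*

*Proof.* Let $u\ne v$. By Lemma 3.1(2), at most one color appears at both nodes. Hence some arc $e$ entering $v$ has a color that does not appear at $u$. Then $y_e\in H_u\setminus H_v$. This proves the first two claims.

Let $T$ be a minimal transversal. Suppose first that $T\subseteq V_c$ for some color $c$. By (3.1), $T$ contains $x_e$ for every arc $e$ of color $c$. These vertices already meet every hyperedge, so they are all of $T$. Thus each color contributes one minimal transversal of this kind.

Suppose next that $T$ contains vertices $z,z'$ of different colors. A hyperedge $H_u$ can avoid both only if both colors appear at $u$. By Lemma 3.1(2), there is at most one such $u$. So $z$, $z'$ and at most one further vertex of $T$ form a transversal. By minimality, $|T|\le3$.

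There are at most $n$ colors, so
$$|\mathcal H^d|\le n+\binom n2+\binom n3\le n^3.\qquad∎$$

**Proposition 3.3.** *Let $S\subseteq U$. If $r\ge1$ arcs of one color lead from $S$ to $U\setminus S$, then $|\mathcal H_S^d|\ge2^r$.*

*Proof.* Let $c$ be this color. Form a set $T\subseteq V_c$ by considering each arc $e=(u,v)$ of color $c$.

- If $v\in S$, take $x_e$.
- If $u\in S$ and $v\notin S$, take exactly one of $x_e,y_e$.
- If $u,v\notin S$, take neither.

This gives at least $2^r$ different sets $T$.

By (3.1), $T$ meets $H_u$ for every $u\in S$ at which $c$ appears. Since $T$ is nonempty, it also meets every hyperedge at whose node $c$ does not appear. So $T$ is a transversal of $\mathcal H_S$.

A vertex taken by the first rule is the only element of $T$ in $H_v\in\mathcal H_S$. A vertex taken by the second rule is the only element of $T$ in $H_u\in\mathcal H_S$. Hence $T$ is minimal. ∎

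*Proof of Theorem 1.2.* Part (1) is Proposition 3.2.

For part (2), let $M/3\le|S|\le2M/3$. By Fact 1, at least $M/6$ edges join $S$ to its complement. Half of them are directed out of $S$. There are at most $164k\le328\sqrt M$ colors, so at least
$$\frac{M}{12\cdot328\sqrt M}=\frac{\sqrt M}{3936}$$
of these arcs have the same color. By Proposition 3.3, $|\mathcal H_S^d|\ge2^{\sqrt M/3936}$. Since $n=6M$, this proves (2).

Finally, an order and a bracketing of the multiplication define a binary tree whose leaves are the hyperedges. At each node of the tree, the method forms the minimal transversals of the hyperedges below that node. Start at the root and repeatedly move to the child with more hyperedges below it. Stop as soon as their number is at most $2M/3$. Each move at most halves this number, so it is still greater than $M/3$. Part (2) applies to the family formed there. ∎

We close with a remark on the scope of these bounds. Theorem 1.1 concerns subsystems of the given inequalities that change by one inequality per step. It does not cover methods that introduce auxiliary inequalities or merge two large subsystems in one step. Theorem 1.2 covers such merges, but not branching on vertices, as in [7]. In particular, these results do not decide whether vertex enumeration for polytopes is NP-hard or quasi-polynomial. They show that no choice of insertion order yields a quasi-polynomial algorithm.
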